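# Volume bounds for joint confidence sets for unit-specific coefficients in panel data models with possibly unseparated latent groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a latent group structure can shrink a joint confidence set for $r$ linear combinations of one unit's coefficients, when coverage must hold whether or not the groups are separated. We consider a linear panel with $N$ units, $T$ periods and a fixed, known number $G\ge2$ of groups. Coefficients are bounded, regressors are nonrandom and well conditioned, and group shares are bounded below by a sufficiently small constant. Errors are independent across units and across $4G$ blocks of periods, with a known variance bound $\sigma^2\le T$. Write the minimax expected volume as $(\sigma T^{-1/2}N^{-1/\gamma_N})^r$, and let $k>0$ solve $k(k+1)\cdots(k+r-1)=r!\,G$. We prove that every limit point of $\gamma_N$ lies in $[4\lfloor k\rfloor-2,\,4k)$. We find the limit exactly when $r=2$ and $G$ is a triangular number, and in every dimension when $G\le4$. In particular, the volume $(NT)^{-r/2}$ of the minimum-type sets of Nishi and Okui (2026) cannot be attained uniformly. The upper bound comes from a confidence set that is valid in finite samples and retains their rate when the groups are separated.

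**Keywords**: Panel data, latent group structure, confidence set, minimax volume, cubature

**JEL classifications**: C12, C23, C38

## 1 Introduction

A latent group structure allows a researcher to learn about one unit from the data of many others. Nishi and Okui (2026) turn this observation into confidence sets for $R\beta_i$, where $\beta_i$ is the coefficient vector of unit $i$ and $R$ has $r$ rows. Their minimum-type set is a union of Wald ellipsoids, one for each group to which the unit may belong. They assume that the group coefficients are estimated at rate $\sqrt{NT}$. The set then has volume $O_p((NT)^{-r/2})$, which is smaller than the unit-by-unit ellipsoid by the factor $N^{-r/2}$.

Membership is often uncertain because the groups are close to each other, and closeness also makes the group coefficients hard to estimate. In this paper, we ask how much of the gain can be kept by any confidence set that remains valid for close groups. As in Nishi and Okui (2026), sets may be disconnected, and their size is their Lebesgue measure.

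We take $G$ to be fixed and known. We assume bounded coefficients, well-conditioned nonrandom regressors, blockwise independent errors with a known variance bound, and a small lower bound on the group shares. Express the best worst-case gain in volume as $N^{-r/\gamma_N}$, so that the gain under separation corresponds to the value two. Our main result is
$$
4\lfloor k\rfloor-2\ \le\ \liminf_{N}\gamma_N\ \le\ \limsup_{N}\gamma_N\ <\ 4k,
\qquad\text{where}\quad \binom{k+r-1}{r}=G .
$$
The two bounds differ by less than six for all $G$ and $r$. For a scalar, $k=G$. For fixed $r$ and large $G$, $k$ is about $(r!\,G)^{1/r}$. Thus $G$ groups in $r$ dimensions are about as difficult, per coordinate, as $k$ groups on the line.

We close the gap in several infinite families of cases. These include $G=4$, the number of groups in the simulations of Nishi and Okui (2026). Table 1 gives the resulting rates.

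| | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| Separated groups | $N^{-1/2}$ | $N^{-1}$ | $N^{-3/2}$ |
| Minimax without separation (Theorem 3) | $N^{-1/14}$ | $N^{-1/4}$ | $N^{-1/2}$ |
| Balls with the worst-case estimation error as radius | $N^{-1/14}$ | $N^{-1/7}$ | $N^{-3/14}$ |

*Table 1: Volume relative to the unit-by-unit set when $G=4$, up to factors $N^{o(1)}$.*

Our contributions are twofold. First, we construct distributions with $\binom{m+r-1}{r}$ support points in which one point moves through an open subset of $\mathbb R^r$ while all moments of degree at most $2m-2$ stay fixed. These give the lower bound. Second, we bound the volume of the set of points that are compatible with a noisy moment matrix of rank $G$. This gives the upper bound, through a procedure that classifies no unit and is valid for fixed $T$.

**Literature review.** Latent group models are developed by Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016), among others. Dzemski and Okui (2024) construct confidence sets for memberships. Akgun and Okui (2025) allow unseparated groups but study group-level coefficients. The December 2026 revision of Nishi and Okui (2026) adds a local analysis of interval length, in which the group coefficients remain $\sqrt{NT}$-consistent.

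The closest minimax results concern finite mixtures. Heinrich and Kahn (2018) and Wu and Yang (2020) show that a scalar mixing distribution with $G$ atoms is estimable at the rate $N^{-1/(4G-2)}$ in Wasserstein distance. Our exponent for $r=1$ is theirs, and the new content is in $r\ge2$. Doss, Wu, Yang and Zhou (2023) prove that the estimation rate for Gaussian location mixtures is the same in every fixed dimension. Balls of this radius give the last row of Table 1. We improve on that volume by a power of $N$ for all $G\ge2$ and $r\ge2$. Lower bounds for estimation do not determine the volume, because two indistinguishable distributions suffice for them. A volume bound needs indistinguishable values that fill an $r$-dimensional set.

Our proofs borrow several ideas. The lower bound combines the identity of Pratt (1961) with moment matching as in Wu and Yang (2020). Its starting point is the cubature formula of Schmid and Xu (1994) and Berens, Schmid and Xu (1995), to which we add a recursive deformation that frees a node. The use of moment matrices follows Lindsay (1989), and their use for locating a support is related to Lasserre and Pauwels (2019). Our volume inequality adapts the leading-monomial argument of de Fernex, Ein and Mustață (2004) to perturbed real polynomials. We replace their volume count by a count of lattice points. Related extremal inequalities for lattice points appear in arXiv:2612.13339.

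**Roadmap.** Section 2 describes the model. Section 3 constructs the confidence set. Section 4 states the assumptions and results, and Section 5 concludes. The proofs are in the appendix.

## 2 Settings and preliminaries

We observe
$$
y_{jt}=x_{jt}'\beta_j+\varepsilon_{jt},\qquad \beta_j=\theta_{g_j},\qquad j=1,\dots,N,\quad t=1,\dots,T .
$$
The memberships $g_j\in\{1,\dots,G\}$ are unknown constants, $G\ge 2$, and $N_g$ is the size of group $g$. The coefficients $\theta_g$ lie in a compact set $\Theta\subset\mathbb R^p$ with nonempty interior. The target is $R\beta_i$ for a given unit $i$, where $R$ is $r\times p$ of rank $r$.

Three known bounds, defined in Section 4.1, enter the analysis: $A$ for the design, $\sigma^2$ for the error variance, and $\pi$ for the group shares. The scale of the unit-by-unit standard error is
$$
s:=\sigma/\sqrt T .
$$

We write $|S|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean or spectral norm, and $\succeq$ for the positive semidefinite order. An *exponent* is a vector $a\in\{0,1,\dots\}^r$. Its monomial is $z^a$, and its degree is $|a|=\sum_l a_l$.

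### 2.1 The source of the difficulty

When the groups differ by much less than $s$, the cross section reveals only low-order moments of the distribution of coefficients. A confidence set must then include most of the values that can be support points given those moments. Let
$$
\mathcal W:=\Big\{w\in[0,\infty)^r:\ \textstyle\sum_l w_l=r\Big\}.
$$

**Definition.** A *free family with $G$ atoms and of order $\gamma$* is a collection of probability measures
$$
\nu_u=\sum_{g=1}^G p_g(u)\,\delta_{z_g(u)},\qquad u\in U,
$$
on $\mathbb R^r$, where $U\subset\mathbb R^r$ is open and nonempty, with the following properties.

1. The weights are positive, the atoms are distinct, and both are continuous in $u$.
2. The first atom is $z_1(u)=u$.
3. For some $w\in\mathcal W$ with positive entries, $\int z^a\,d\nu_u$ is independent of $u$ whenever $w'a<\gamma/2$.

The vector $w$ allows the groups to be closer in some coordinates than in others.

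### 2.2 Two exponents

Let $B_r(x):=x(x+1)\cdots(x+r-1)/r!$, and let $k=k(G,r)$ be the positive solution of $B_r(k)=G$. The lower bound involves
$$
\underline\gamma:=
\begin{cases}
4G-2, & r=1,\\[2pt]
\max\Big\{4\lfloor k\rfloor-2,\ \dfrac{8r}{2r+2-\min\{G,4\}}\Big\}, & r\ge2 .
\end{cases}
$$
For $w\in\mathcal W$, let $D_n(w)$ be the $n$th smallest of the numbers $w'a$, counted with multiplicity over all exponents $a$. The upper bound involves
$$
\overline\gamma:=2\sup_{w\in\mathcal W}\big\{D_G(w)+D_{G+1}(w)\big\}.
$$

## 3 Confidence set based on moment matrices

For $u\in\mathbb R^d$, let $e(u)$ list the $J_d:=\binom{G+d}{d}$ monomials of degree at most $G$. A weighted average of the matrices $e(\beta_j)e(\beta_j)'$ has rank at most $G$. It also dominates a multiple of $e(\beta_i)e(\beta_i)'$, because many units share the coefficient of unit $i$. We invert these two restrictions. Put $\omega:=\pi4^{-G}/2$, and for a symmetric matrix $H$ define
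$$
S(H,\eta):=\big\{u:\ \text{some symmetric }M\text{ has }\operatorname{rank}M\le G,\ \|M-H\|\le\eta,\ M\succeq\omega\, e(u)e(u)'\big\}.
$$

To estimate the moments, we use $4G$ disjoint blocks of periods $\mathcal T_1,\dots,\mathcal T_{4G}$. Let $\tilde\beta_{jb}$ be the least squares estimator for unit $j$ on block $b$. Each entry of $e(u)e(u)'$ has the form $u_{l_1}\cdots u_{l_m}$ with $l_1\le\dots\le l_m$ and $m\le2G$. Replacing it by $V_{1,l_1}\cdots V_{m,l_m}$ defines a symmetric matrix $\Psi(V_1,\dots,V_{2G})$. If the $V_b$ are independent with common mean $u$, then $\Psi$ is unbiased for $e(u)e(u)'$.

We use two estimators. The first describes the units near unit $i$, on the scale $s$. Put
$$
v:=A\operatorname{tr}(RR'),\qquad K:=\sqrt{3v/\alpha},\qquad U_{jb}:=\frac{R(\tilde\beta_{jb}-\tilde\beta_{i1})}{s},\qquad I_j:=\prod_{b=2G+1}^{4G}1\{\|U_{jb}\|\le2K\},
$$
where $1-\alpha$ is the confidence level. Define
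$$
\widehat H:=\frac1N\sum_{j\ne i}I_j\,\Psi(U_{j1},\dots,U_{j,2G}),\qquad
\eta:=J_r(1+v+16K^2)^G\sqrt{\frac{3}{\alpha N}} .
$$
The second describes all units on the original scale. With $\bar\theta:=\max_{\theta\in\Theta}\|\theta\|$, define
$$
\widehat H^\circ:=\frac1N\sum_{j}\Psi(\tilde\beta_{j1},\dots,\tilde\beta_{j,2G}),\qquad
\eta^\circ:=J_p(1+A+\bar\theta^2)^G\,s\sqrt{\frac{6GA}{\alpha N}} .
$$
The moment-matrix confidence set is
$$
\mathrm{CS}^{\mathrm{MM}}:=\big\{R\tilde\beta_{i1}+su:\ u\in S(\widehat H,\eta),\ \|u\|\le K\big\}\ \cap\ \big\{R\theta:\ \theta\in\Theta\cap S(\widehat H^\circ,\eta^\circ)\big\}.
$$
The first set controls the worst-case volume. The second delivers the faster rate under separation. The constants are conservative and the rank constraint is not convex, so the construction serves to establish attainable rates rather than as a practical algorithm.

## 4 Asymptotic analysis

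### 4.1 Assumptions

We let $N\to\infty$ with $G,p,R,\Theta,A,\pi>0$ and $\alpha\in(0,1)$ fixed. The values $T$ and $\sigma>0$ may depend on $N$ in any way such that $s\le1$. Constants in the results do not depend on $N$, $T$ or $\sigma$.

**Assumption 1.** The regressors are nonrandom. For all $j$ and $b$,
$$
\sum_{t\in\mathcal T_b}x_{jt}x_{jt}'\succeq \frac TA I_p
\qquad\text{and}\qquad
AT\,I_p\succeq\sum_{t=1}^Tx_{jt}x_{jt}' .
$$

This requires $T\ge4Gp$, but not $T\to\infty$. It excludes designs in which unit-by-unit regression is infeasible, such as the empirical application of Nishi and Okui (2026).

**Assumption 2.** The vectors $(\varepsilon_{jt})_{t\in\mathcal T_b}$ are independent across pairs $(j,b)$. They have mean zero, and their covariance matrices are at most $\sigma^2I$.

The error distributions may differ across units, and serial correlation within a block is allowed.

**Assumption 3.** The vectors $\theta_1,\dots,\theta_G\in\Theta$ are distinct, and $N_g\ge\pi N$ for all $g$.

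For a given design, let $\mathcal P_N$ be the family of data generating processes that satisfy Assumptions 2 and 3. Let $\mathcal P_N^0$ be the subfamily with i.i.d. $N(0,\sigma^2)$ errors. Confidence sets are assumed to be jointly measurable in the data and the candidate value.

### 4.2 Lower bound

We first give the examples.

**Proposition 1.**

(i) *For all integers $m,r\ge1$, there is a free family with $\binom{m+r-1}{r}$ atoms whose moments of degree at most $2m-2$ are constant. It has order $4m-2$.*

(ii) *For $G\in\{2,3,4\}$ and $r\ge2$, there is a free family with $G$ atoms and of order $8r/(2r+2-G)$.*

**Proof.** See Appendix B.1. ∎

The next theorem applies to every procedure, including one that knows the error distribution.

**Theorem 1.** *There is $\pi_0=\pi_0(G,r)>0$ with the following property. Suppose Assumption 1 holds and $\pi\le\pi_0$. Then there is $c>0$ such that every sequence of confidence sets with*
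$$
\liminf_{N\to\infty}\ \inf_{P\in\mathcal P_N^0}P(R\beta_i\in\mathrm{CS})\ge1-\alpha
$$
*satisfies, for all large $N$,*
$$
\sup_{P\in\mathcal P_N^0}P\Big(|\mathrm{CS}|\ge c\,s^rN^{-r/\underline\gamma}\Big)\ge\frac{1-\alpha}{4}.
$$

**Proof.** See Appendix B.2. ∎

**Remark 1.** Since $\underline\gamma\ge4$, uniform coverage is incompatible with a volume that is uniformly $O_p(s^rN^{-r/2})$. This does not contradict Nishi and Okui (2026). It quantifies what is lost when their assumption of $\sqrt{NT}$-consistent group estimates is dropped.

### 4.3 Asymptotics for the moment-matrix confidence set

The upper bound rests on a deterministic inequality.

**Proposition 2.** *Fix $K>0$, $\omega>0$ and $\gamma>\overline\gamma$. There is $C$ such that, for every symmetric $J_r\times J_r$ matrix $H$ and every $\eta>0$,*
$$
\big|\{u\in S(H,\eta):\|u\|\le K\}\big|\le C\eta^{2r/\gamma}.
$$

**Proof.** See Appendix B.3. ∎

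**Theorem 2.** *Suppose Assumption 1 holds.*

(i) *For all $N\ge2/\pi$ and $P\in\mathcal P_N$, we have $P(R\beta_i\in\mathrm{CS}^{\mathrm{MM}})\ge1-\alpha$.*

(ii) *For every $\gamma>\overline\gamma$, there is $C$ such that $|\mathrm{CS}^{\mathrm{MM}}|\le Cs^rN^{-r/\gamma}$ in every sample.*

(iii) *For every fixed $\Delta>0$, we have $|\mathrm{CS}^{\mathrm{MM}}|=O_p(s^rN^{-r/2})$ uniformly over those $P\in\mathcal P_N$ with $\min_{g\ne h}\|\theta_g-\theta_h\|\ge\Delta$.*

**Proof.** See Appendix B.4. ∎

The procedure does not use $\Delta$. Hence it keeps the rate of the minimum-type set at separated groups while remaining valid at close ones.

### 4.4 Volume analysis

We now compare the two exponents.

**Proposition 3.** *We have $\overline\gamma\le2k(G-1,r)+2k(G,r)<4k(G,r)$. Moreover, $\overline\gamma\le\underline\gamma$ in the following cases.*

| Case | Condition | Value of $\underline\gamma$ |
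|---|---|---|
| (a) | $r=1$ | $4G-2$ |
| (b) | $r=2$ and $G=k(k+1)/2$ for an integer $k\ge2$ | $4k-2$ |
| (c) | $r\ge2$, $G\in\{2,3,4\}$ and $(G,r)\ne(3,2)$ | $8r/(2r+2-G)$ |

**Proof.** See Appendix B.5. ∎

Let $V_N$ be the infimum of $\sup_{P\in\mathcal P_N}E_P|\mathrm{CS}|$ over all confidence sets with coverage at least $1-\alpha$ on $\mathcal P_N$.

**Theorem 3.** *Suppose Assumption 1 holds and $\pi\le\pi_0(G,r)$. For large $N$, define $\gamma_N>0$ by $V_N=(sN^{-1/\gamma_N})^r$. Then*
$$
4\lfloor k\rfloor-2\ \le\ \underline\gamma\ \le\ \liminf_N\gamma_N\ \le\ \limsup_N\gamma_N\ \le\ \overline\gamma\ <\ 4k .
$$
*In cases (a)–(c), $\gamma_N$ converges to the value in the table. The same conclusions hold with $\mathcal P_N^0$ in place of $\mathcal P_N$.*

**Proof.** Theorem 1, applied to nearly minimax sets, gives $V_N\ge c's^rN^{-r/\underline\gamma}$ for large $N$. Theorem 2 gives $V_N\le Cs^rN^{-r/\gamma}$ for each $\gamma>\overline\gamma$. Both bounds hold for either family. Take logarithms and apply Proposition 3. ∎

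**Remark 2.** Neither bound follows from treating the coordinates separately. A product of $r$ scalar-optimal sets has the volume guarantee $s^rN^{-r/(4G-2)+o(1)}$, whereas $\overline\gamma<4G-2$ for $r\ge2$. A product of scalar free families has order $4\lfloor G^{1/r}\rfloor-2$. As $G$ grows, this falls short of $\underline\gamma$ by the factor $(r!)^{1/r}$.

## 5 Conclusion

Under Assumptions 1–3, pooling reduces the volume of a joint confidence set by a power of $N$ even when the groups may be arbitrarily close. When the required group share is small, the best power is governed by the root $k$ of $\binom{k+r-1}{r}=G$.

Three questions remain open. Outside cases (a)–(c), we locate the limit points of $\gamma_N$ only within an interval of length less than six. Even in those cases, the volume is determined only up to a factor $N^{o(1)}$. Finally, our lower bound requires $\pi\le\pi_0$, so knowledge that the groups have nearly equal sizes might permit smaller sets.

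## Appendix

### A Results used in the proofs

We use two published theorems.

**Semicontinuity** (Demailly and Kollár 2001, Theorem 0.2(3)). Let $F_n\to F$ locally uniformly on $\mathbb C^r$, where all the functions are holomorphic. Let $Q$ be compact and $c>0$. Suppose $|F|^{-2c'}$ is integrable near $Q$ for some $c'>c$. Then $|F_n|^{-2c}\to|F|^{-2c}$ in $L^1$ on a neighborhood of $Q$.

**Yomdin–Gromov lemma** (see Burguet 2008; Binyamini and Novikov 2021). Let $E\subset[0,1]^r$ have positive measure and be defined by at most $d$ polynomial inequalities of degree at most $d$. For each integer $q\ge1$, there is $C=C(r,d,q)$ such that $E$ is the union of the images of at most $C$ maps $\varphi:(0,1)^r\to E$ of class $C^q$ whose derivatives up to order $q$ are bounded by $C$.

### B Proofs of the theoretical results

The constant $C$ may change from line to line.

#### B.1 Proof of Proposition 1

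(i) Fix $m$ and put $n=m+r-1$. Identify $\mathbb R^r$ with the monic polynomials of degree $r$ in a variable $X$, through their remaining coefficients. For $t\in\mathbb R^r$, let $q_t:=\prod_l(X-t_l)$. For a measure $\rho=\sum_{j=1}^n\rho_j\delta_{t_j}$ on $\mathbb R$ with positive weights and distinct atoms, define
$$
\mu_r(\rho):=\sum_{J\subset\{1,\dots,n\},\ \#J=r}\ \Big(\prod_{j\in J}\rho_j\prod_{j<l\in J}(t_j-t_l)^2\Big)\ \delta_{\prod_{j\in J}(X-t_j)} .
$$
This measure has $\binom nr$ distinct atoms with positive weights. We need three facts.

*Fact 1. The moments of $\mu_r(\rho)$ of degree at most $2m-2$ depend only on the moments of $\rho$ of degree at most $2n-2$.* Indeed,
$$
\int f\,d\mu_r(\rho)=\frac1{r!}\int f(q_t)\prod_{j<l}(t_j-t_l)^2\,d\rho^{\otimes r}(t).
$$
Each coefficient of $q_t$ has degree at most one in each $t_l$. If $\deg f\le2m-2$, the integrand therefore has degree at most $2m-2+2(r-1)=2n-2$ in each $t_l$.

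*Fact 2. The first atom of $\rho$ can be moved to any nearby point $v_1$ without changing the moments of degree at most $2n-2$.* Consider the Jacobian of these $2n-1$ moments with respect to $(\rho_1,\dots,\rho_n,t_2,\dots,t_n)$. A left null vector is a polynomial of degree at most $2n-2$ with a zero at $t_1$ and double zeros at $t_2,\dots,t_n$, so it vanishes. The implicit function theorem gives the required measure $\rho[v_1]$. It is locally continuous in $(\rho,v_1)$, and $\rho[t_1]=\rho$.

*Fact 3.* The terms of $\mu_r(\rho)$ with $1\in J$ form $\rho_1$ times the image of $\mu_{r-1}(\rho')$ under the affine injection $q\mapsto(X-t_1)q$, where
$$
\rho':=\sum_{j\ge2}\rho_j(t_j-t_1)^2\delta_{t_j}.
$$
This follows from the definition of $\mu_r$. Note that $\rho'$ has $m+(r-1)-1$ atoms.

We prove the following claim by induction on $r$. Given $\rho^\circ$, put $v^\circ=(t_1^\circ,\dots,t_r^\circ)$. For $(\rho,v)$ near $(\rho^\circ,v^\circ)$, there is a measure $\nu_r(\rho,v)$ with $\binom nr$ labelled atoms such that:

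- its weights and atoms are continuous in $(\rho,v)$, and $\nu_r(\rho^\circ,v^\circ)=\mu_r(\rho^\circ)$;
- its first atom is $q_v$;
- its moments of degree at most $2m-2$ equal those of $\mu_r(\rho)$.

For $r=0$, take the unit mass at the polynomial $1$. For $r\ge1$, let $\tilde\rho=\rho[v_1]$. By Facts 1 and 2, $\mu_r(\tilde\rho)$ has the required moments. Keep its terms with $1\notin J$. Replace the other terms by $\tilde\rho_1$ times the image of $\nu_{r-1}(\tilde\rho',(v_2,\dots,v_r))$ under $q\mapsto(X-v_1)q$. Composition with an affine map does not raise degrees, so Fact 3 and the induction hypothesis show that the moments are unchanged. The first atom of $\nu_{r-1}$ is mapped to $q_v$, and the remaining properties are inherited. This proves the claim.

Now fix $\rho=\rho^\circ$. By continuity, the atoms are distinct and the weights are positive for $v$ near $v^\circ$. The total mass is constant, so we may normalize it to one. The map $v\mapsto q_v$ is a local diffeomorphism because the entries of $v^\circ$ are distinct. Parametrizing by $u=q_v$ and taking $w=(1,\dots,1)$ proves (i).

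(ii) For $G=2$, take $\nu_u=(\delta_u+\delta_{-u})/2$ with $u\ne0$ and $w=(1,\dots,1)$.

For $G\in\{3,4\}$, put $d=G-2$. We first give a free family on $\mathbb R^d$ whose moments of degree at most three are constant. For $G=3$, use (i) in dimension one with $m=3$. For $G=4$ and $\|u\|>1$, let $q=\|u\|^{-2}$, and let $u^\perp$ be $u$ rotated by a right angle. Put mass $q/2$ at each of $\pm u$, and mass $(1-q)/2$ at each of $\pm u^\perp\sqrt{q/(1-q)}$. The odd moments vanish, and the second moment matrix is $I_2$.

In both cases, the last $d+1$ atoms are affinely independent. Hence there are unique continuous functions $h_g(u)$ such that $h_1=1$ and
$$
\sum_g p_gh_g=0,\qquad \sum_gp_gh_gz_g=0 .
$$
For $v\in\mathbb R^{r-d}$, lift the atoms to $(z_g(u),h_g(u)v)$. The first atom is $(u,v)$.

Let $\gamma=8r/(2r-d)$. Give $w$ the value $\gamma/8$ in the first $d$ coordinates and $\gamma/4$ in the others, so that $w\in\mathcal W$. A monomial with $w'a<\gamma/2$ is of one of two types. It either involves only the first $d$ coordinates and has degree at most three, or it is one new coordinate times a monomial of degree at most one in the first $d$. Moments of the first type are constant, and those of the second type are zero. ∎

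#### B.2 Proof of Theorem 1

Proposition 1 gives a free family of order $\gamma:=\underline\gamma$ with at most $G$ atoms. Restrict $u$ to a closed ball $\bar U\subset U$. If needed, mix in fixed distant atoms so that there are exactly $G$. Let $2\pi_0>0$ be the smallest weight over $\bar U$.

Fix $u_0\in\bar U$. Translate the family, and $\bar U$ with it, so that $\nu_{u_0}$ has mean zero. The moment property is preserved, because lowering a coordinate of $a$ lowers $w'a$.

For a constant $c_0\in(0,1)$ chosen below, put
$$
\delta:=(c_0/N)^{1/\gamma},\qquad\Lambda:=\operatorname{diag}(\delta^{w_1},\dots,\delta^{w_r}),\qquad \theta_g(u):=\theta^*+sR^+\Lambda z_g(u).
$$
Here $\theta^*$ is interior to $\Theta$ and $R^+=R'(RR')^{-1}$. The $\theta_g(u)$ are distinct, and they lie in $\Theta$ for large $N$.

Let $Q_u$ be the law under which the errors are i.i.d. $N(0,\sigma^2)$, $g_i=1$, and the other memberships are drawn independently with probabilities $p_g(u)$. Under $Q_u$, the target is $b(u):=R\theta^*+s\Lambda u$. By Chebyshev's inequality, the event $\mathcal E:=\{\min_gN_g\ge\pi N\}$ has probability tending to one uniformly in $u$. Conditioning on the memberships gives
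$$
Q_u\big(b(u)\in\mathrm{CS}\big)\ge1-\alpha-o(1)\quad\text{uniformly in }u\in\bar U. \tag{1}
$$

We next compare the laws of the data. Stack the periods of unit $j\ne i$. The vector $(y_j-x_j\theta^*)/\sigma$ is distributed as $X_j\Lambda z+N(0,I_T)$, where $z\sim\nu_u$ and $X_j:=x_jR^+/\sqrt T$. Assumption 1 gives $\|X_j\|\le C$. Let $f_u$ be the density of this vector, and let $\phi$ be the standard normal density on $\mathbb R^T$.

Since $\nu_{u_0}$ has mean zero and bounded support, Jensen's inequality gives $f_{u_0}\ge\phi/C$. With $\xi:=\nu_u-\nu_{u_0}$,
$$
\begin{aligned}
\int\frac{(f_u-f_{u_0})^2}{f_{u_0}}
&\le C\iint\exp\big\langle X_j\Lambda z,X_j\Lambda\tilde z\big\rangle\,d\xi(z)\,d\xi(\tilde z)\\
&=C\sum_{n\ge0}\frac1{n!}\Big\|X_j^{\otimes n}\int(\Lambda z)^{\otimes n}d\xi\Big\|^2 .
\end{aligned}
$$
Each of the $r^n$ entries of $\int(\Lambda z)^{\otimes n}d\xi$ equals $\delta^{w'a}\int z^a\,d\xi$ for some $a$ of degree $n$. It is zero if $w'a<\gamma/2$, and at most $2C^n\delta^{\gamma/2}$ in absolute value otherwise. The divergence is therefore at most $C\delta^\gamma=Cc_0/N$.

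The $\chi^2$ divergence for all units $j\ne i$ together is at most $e^{Cc_0}-1$. Choose $c_0$ so that their total variation distance is at most $(1-\alpha)/4$. For unit $i$, the total variation distance is at most $C\|\Lambda\|\to0$. Thus (1) implies, for large $N$ and all $u\in\bar U$,
$$
Q_{u_0}\big(b(u)\in\mathrm{CS},\ \mathcal E\big)\ge(1-\alpha)/2 .
$$

Let $Y:=|\mathrm{CS}\cap b(\bar U)|/|b(\bar U)|\in[0,1]$. Integrating over $u$ gives $E_{Q_{u_0}}[Y1_{\mathcal E}]\ge(1-\alpha)/2$. Hence some membership vector in $\mathcal E$ defines a $P\in\mathcal P_N^0$ with $E_PY\ge(1-\alpha)/2$. For this $P$, we have $P(Y\ge(1-\alpha)/4)\ge(1-\alpha)/4$. Since $|b(\bar U)|=s^r\delta^r|\bar U|$, the theorem follows. ∎

#### B.3 Proof of Proposition 2

The *leading exponent* of a nonzero polynomial is the lexicographically largest exponent with a nonzero coefficient. Leading exponents add under multiplication.

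**Lemma 1.** *Let $F_n\to F\ne0$ coefficientwise, where these are real polynomials of bounded degree on $\mathbb R^r$. Let $\bar a$ be the leading exponent of $F$, and let $c>0$ satisfy $c\max_l\bar a_l<1$. There are $C$ and $n_0$ such that*
$$
\big|\{u\in[-K,K]^r:|F_n(u)|\le\kappa\}\big|\le C\kappa^{c}\qquad\text{for all }n\ge n_0,\ \kappa\in(0,1].
$$

**Proof.** We first show that $|F|^{-2c'}$ is locally integrable on $\mathbb C^r$ whenever $c'>0$ and $c'\max_l\bar a_l<1$. Let $F^{(1)}(z_2,\dots,z_r)$ be the coefficient of $z_1^{\bar a_1}$ in $F$. Where it is nonzero, we can factor $F=F^{(1)}\prod_{l=1}^{\bar a_1}(z_1-\zeta_l)$. Since $2c'\bar a_1<2$, Hölder's inequality bounds the integral of $\prod_l|z_1-\zeta_l|^{-2c'}$ over a fixed disc, uniformly in the roots. The leading exponent of $F^{(1)}$ is $(\bar a_2,\dots,\bar a_r)$, so integrability follows by induction on $r$.

Fix $c'>c$ with $c'\max_l\bar a_l<1$. For each compact $Q\subset\mathbb C^r$, semicontinuity and Markov's inequality give
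$$
\operatorname{vol}_{2r}\{z\in Q:|F_n(z)|\le\kappa\}\le C\kappa^{2c'}\qquad\text{for all large }n\text{ and all }\kappa>0. \tag{2}
$$

It remains to pass to real volume. Choose an integer $q\ge2$ with $c'-r/q\ge c$. Let $E$ be the set in the lemma, and suppose $|E|>0$. The Yomdin–Gromov lemma and the area formula give a map $\varphi:(0,1)^r\to E$, with derivatives up to order $q$ bounded by $C$, and a point $t_0$ such that
$$
|\det D\varphi(t_0)|\ge|E|/C .
$$
Put $h=\kappa^{1/q}/4$. Choose a diagonal sign matrix $\Sigma$ such that $t_0+h\Sigma[0,1]^r\subset(0,1)^r$. Let $\psi$ be the Taylor polynomial of degree $q-1$ at zero of $t\mapsto\varphi(t_0+h\Sigma t)$.

On $[0,1]^r$, the Taylor error is at most $Ch^q\le C\kappa$. The $F_n$ are uniformly Lipschitz on bounded sets, so $|F_n\circ\psi|\le C\kappa$ on $[0,1]^r$. The polynomial $F_n\circ\psi$ has bounded degree. By equivalence of norms, the same bound holds on the unit polydisc $\mathbb D^r\subset\mathbb C^r$, with another constant.

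The coefficients of $\psi$ are bounded, so $\psi(\mathbb D^r)$ lies in a compact set $Q$ that is independent of $n$ and $\kappa$. By (2), $\operatorname{vol}_{2r}\psi(\mathbb D^r)\le C\kappa^{2c'}$.

By Bézout's theorem, each point has at most $(q-1)^r$ preimages under $\psi$ at which $\det D\psi\ne0$. The real Jacobian of $\psi$ is $|\det D\psi|^2$. The area formula and the sub-mean-value inequality therefore give
$$
\operatorname{vol}_{2r}\psi(\mathbb D^r)\ge\frac1C\int_{\mathbb D^r}|\det D\psi|^2\ge\frac1C|\det D\psi(0)|^2\ge\frac1Ch^{2r}|E|^2 .
$$
Hence $|E|\le C\kappa^{c'-r/q}\le C\kappa^c$. ∎

Let $\Pi$ be the space of real polynomials of degree at most $G$ on $\mathbb R^r$, with the norm $\|f\|_K:=\max_{\|u\|\le K}|f(u)|$.

**Lemma 2.** *Fix $\gamma>\overline\gamma$. Let $S\subset\{\|u\|\le K\}$ be measurable, and let $L_1,L_2\subset\Pi$ be subspaces of codimensions $G-1$ and $G$. Suppose $\sup_S|f|\le\kappa_l\|f\|_K$ for all $f\in L_l$, where $\kappa_1,\kappa_2\in(0,1]$. Then $|S|\le C(\kappa_1\kappa_2)^{2r/\gamma}$, with $C=C(G,r,K,\gamma)$.*

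**Proof.** Suppose not. Then there are $S_n,L_{ln},\kappa_{ln}$ such that $|S_n|/\kappa_n^{2r/\gamma}\to\infty$, where $\kappa_n:=\kappa_{1n}\kappa_{2n}$. Since $|S_n|$ is bounded, $\kappa_n\to0$. Write $\kappa_{ln}=\kappa_n^{t_{ln}}$, so that $t_{ln}\ge0$ and $t_{1n}+t_{2n}=1$. Along a subsequence, $t_{ln}\to t_l$, and $L_{ln}$ converges to a subspace $L_l$ of the same codimension.

Let $\mathcal A_l$ be the set of leading exponents of the nonzero elements of $L_l$. It has $\dim L_l$ elements. Thus $\mathcal A_1$ omits $G-1$ exponents of degree at most $G$, and $\mathcal A_2$ omits $G$ of them.

An exponent of degree above $G$ dominates, coordinatewise, at least $G+1$ exponents of degree at most $G$. Hence $D_1(w),\dots,D_{G+1}(w)$ can be computed from exponents of degree at most $G$. Fix $\tau\in(\overline\gamma/2,\gamma/2)$. For every $w\in\mathcal W$,
$$
\min_{a\in\mathcal A_1}w'a+\min_{a\in\mathcal A_2}w'a\le D_G(w)+D_{G+1}(w)<\tau(t_1+t_2).
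$$
So for every $w\in\mathcal W$, some $l$ and $a\in\mathcal A_l$ satisfy $w'\big(a-(\tau t_l/r)\mathbf 1\big)<0$, where $\mathbf 1$ is the vector of ones.

By the minimax theorem for finite games, some convex combination of the vectors $a-(\tau t_l/r)\mathbf 1$ has all coordinates negative. Its coefficients can be taken rational. Clearing denominators gives integers $m_{la}\ge0$ such that
$$
\bar a:=\sum_{l,a}m_{la}a,\qquad \bar t:=\sum_{l,a}m_{la}t_l\qquad\text{satisfy}\qquad \max_j\bar a_j<\tau\bar t/r .
$$
In particular, $\bar t>0$.

Choose $f_{la}\in L_l$ with unit norm and leading exponent $a$. Choose $f_{lan}\in L_{ln}$ with unit norm converging to $f_{la}$. Then $F_n:=\prod_{l,a}f_{lan}^{m_{la}}$ converges to a polynomial with leading exponent $\bar a$, and $|F_n|\le\kappa_n^{\bar t+o(1)}$ on $S_n$. Lemma 1 with $c=r/(\tau\bar t)$ gives $|S_n|\le C\kappa_n^{r/\tau+o(1)}$. This is a contradiction, since $r/\tau>2r/\gamma$. ∎

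**Lemma 3.** *Let $M_0$ and $M$ be positive semidefinite matrices of rank at most $G$, with $\|M-M_0\|\le\zeta$. If the $G$th largest eigenvalue $\lambda$ of $M_0$ exceeds $\zeta$, then $f'Mf\le\zeta^2\|f\|^2/(\lambda-\zeta)$ for all $f\in\ker M_0$.*

**Proof.** Partition $M$ according to the range and the kernel of $M_0$. The $G\times G$ block satisfies $M_{11}\succeq(\lambda-\zeta)I$, and $\|M_{12}\|\le\zeta$. Since $\operatorname{rank}M\le G$, the Schur complement of $M_{11}$ is zero. That is, $M_{22}=M_{21}M_{11}^{-1}M_{12}$, which gives the bound. ∎

**Proof of Proposition 2.** Let $S$ be the set in the proposition, and suppose it is nonempty. Let $M_0$ be a matrix that witnesses the membership of one of its points. Order the eigenvectors of $M_0$ by decreasing eigenvalue, and let $\lambda$ be the $G$th eigenvalue. Identify polynomials with their coefficient vectors. Let $L_1$ be spanned by the eigenvectors from the $G$th onward, and $L_2$ by those from the $(G+1)$th onward.

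Take $u\in S$ with witness $M$. Then $\|M-M_0\|\le2\eta$ and $\omega f(u)^2\le f'Mf$. For $\|f\|=1$, it follows that $\omega f(u)^2\le\lambda+2\eta$ on $L_1$. On $L_2\subset\ker M_0$, we have
$$
\omega f(u)^2\le
\begin{cases}
2\eta,&\lambda\le4\eta,\\
4\eta^2/(\lambda-2\eta),&\lambda>4\eta,
\end{cases}
$$
where the second line is Lemma 3. In both cases, the product of the bounds on $L_1$ and $L_2$ is at most $12\eta^2$.

The norms $\|\cdot\|$ and $\|\cdot\|_K$ are equivalent, and $\kappa_l=1$ is always admissible in Lemma 2. That lemma therefore applies with $\kappa_1\kappa_2\le C\eta$. ∎

#### B.4 Proof of Theorem 2

(i) By Assumptions 1 and 2, the $\tilde\beta_{jb}$ are independent and unbiased, with covariance matrices at most $As^2I_p$. Put $u_j:=R(\beta_j-\tilde\beta_{i1})/s$. Chebyshev's inequality gives $P(\|u_i\|>K)\le v/K^2=\alpha/3$.

Condition on $\tilde\beta_{i1}$. For $j\ne i$, the $U_{jb}$ are independent with mean $u_j$, and $E\|U_{jb}-u_j\|^2\le v$. Since $I_j$ and $\Psi$ use different blocks,
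$$
M:=E\widehat H=\frac1N\sum_{j\ne i}E[I_j]\,e(u_j)e(u_j)' .
$$
The $u_j$ take at most $G$ values, so $\operatorname{rank}M\le G$. If $\|u_i\|\le K$, then $E[I_j]\ge2^{-2G}$ for every other unit in the group of $i$. There are at least $\pi N-1\ge\pi N/2$ such units. Hence $M\succeq\omega\, e(u_i)e(u_i)'$.

Each entry of $\Psi(U_{j1},\dots,U_{j,2G})$ has second moment at most $(1+v+\|u_j\|^2)^{2G}$. If $\|u_j\|>4K$, Chebyshev's inequality also gives
$$
E[I_j]\le(4v/\|u_j\|^2)^{2G}\le(16K^2/\|u_j\|^2)^{2G}.
$$
For every value of $u_j$, each entry of $I_j\Psi$ therefore has second moment at most $(1+v+16K^2)^{2G}$. Chebyshev's inequality for the Frobenius norm yields $P(\|\widehat H-M\|>\eta)\le\alpha/3$. Thus the first set in the definition of $\mathrm{CS}^{\mathrm{MM}}$ misses $R\beta_i$ with probability at most $2\alpha/3$.

For the second set, the matrix
$$
M^\circ:=E\widehat H^\circ=\sum_g\frac{N_g}{N}\,e(\theta_g)e(\theta_g)'
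$$
has rank at most $G$ and dominates $\omega\, e(\beta_i)e(\beta_i)'$. A product of independent variables with means $m_b$ and variances $v_b$ has variance $\prod_b(m_b^2+v_b)-\prod_bm_b^2$. Since $s\le1$, each entry of $\Psi(\tilde\beta_{j1},\dots,\tilde\beta_{j,2G})$ has variance at most $2GAs^2(1+A+\bar\theta^2)^{2G}$. Hence $P(\|\widehat H^\circ-M^\circ\|>\eta^\circ)\le\alpha/3$, and (i) follows.

(ii) Apply Proposition 2 with $\eta=CN^{-1/2}$, and rescale by $s$.

(iii) The vectors $e(\theta_g)$ are linearly independent whenever the $\theta_g$ are distinct. By compactness, the $G$th eigenvalue of $M^\circ$ is at least some $\lambda_0>0$ over all $\Delta$-separated configurations. The variance bound above gives, uniformly,
$$
\zeta:=\eta^\circ+\|\widehat H^\circ-M^\circ\|=O_p(sN^{-1/2}).
$$
Suppose $\zeta\le\lambda_0/2$, and take $\theta\in\Theta\cap S(\widehat H^\circ,\eta^\circ)$. Choose unit vectors $d_g$ with $d_g'(\theta-\theta_g)=\|\theta-\theta_g\|$. The polynomial $f(z)=\prod_gd_g'(z-\theta_g)$ has bounded coefficients and lies in $\ker M^\circ$. Lemma 3 gives
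$$
\prod_g\|\theta-\theta_g\|=f(\theta)\le C\zeta .
$$
All factors except the smallest are at least $\Delta/2$, so $\min_g\|\theta-\theta_g\|\le C\zeta$. Thus $\mathrm{CS}^{\mathrm{MM}}$ is covered by $G$ balls of radius $C\zeta$. ∎

#### B.5 Proof of Proposition 3

**Lemma 4.** *For $w\in\mathcal W$ and $x>0$, at least $B_r(x)$ exponents satisfy $w'a<x$.*

**Proof.** The count is infinite if some $w_l=0$, so assume all entries are positive. For $r=1$, the count is $\lceil x\rceil\ge x$.

For $r\ge2$, let $w_r$ be the largest entry. Write $w_r=1+(r-1)y$ with $y\in[0,1)$, so that the other entries average $1-y$. Put $B:=B_{r-1}$. By induction, the count is at least the sum of $B\big((x-nw_r)/(1-y)\big)$ over integers $n\ge0$ with $nw_r<x$. By telescoping, it suffices to prove
$$
B\Big(\frac{x}{1-y}\Big)\ge B_r(x)-B_r\big(\max\{x-w_r,0\}\big)\qquad\text{for all }x>0. \tag{3}
$$
Both $B$ and $B_r$ are convex and increasing on $[0,\infty)$, and both vanish at zero.

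If $x\le w_r$, then
$$
B\Big(\frac x{1-y}\Big)\ge(1+y)B(x)\ge\frac{x+r-1}{r}B(x)=B_r(x).
$$
If $x>w_r$, we use $B_r(x)=B(x)+B_r(x-1)$ and $B_r(x-1)=(x-1)B(x)/r$. Convexity gives
$$
B\Big(\frac x{1-y}\Big)-B(x)\ge xyB'(x),
$$
$$
B_r(x-1)-B_r(x-w_r)\le\frac{(r-1)y}{r}\big\{B(x)+(x-1)B'(x)\big\}.
$$
So (3) follows from $(x+r-1)B'(x)\ge(r-1)B(x)$. This holds because $B'(x)/B(x)=\sum_{j=0}^{r-2}(x+j)^{-1}$. ∎

**Proof of Proposition 3.** At most $n-1$ exponents satisfy $w'a<D_n(w)$. Lemma 4 therefore gives $D_n(w)\le k(n-1,r)$ for $n\ge2$. This proves the first statement and, as $k(G,1)=G$, case (a).

For the other cases, order $w_1\le\dots\le w_r$ and put $\tau:=D_G(w)+D_{G+1}(w)$. We use two bounds. First, for every exponent $c$,
$$
\tau\le w'c\qquad\text{if }\ \prod_l(c_l+1)\ge2G. \tag{4}
$$
To see this, list the values $w'a$ for $0\le a\le c$ as $d_1\le\dots\le d_n$. The map $a\mapsto c-a$ shows that $d_j+d_{n+1-j}=w'c$. Since $n\ge2G$, we get $\tau\le d_G+d_{G+1}\le w'c$.

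Second, the exponents of degree at most one show that, if $r\ge G$,
$$
\tau\le w_{G-1}+w_G,\qquad\text{and hence }\ w_l\ge\tau/2\ \text{ for }l\ge G. \tag{5}
$$

In case (b), (4) with $c=(k,k-1)$ gives $\tau\le2(k-1)+w_1\le2k-1$.

In case (c), we show that $r=\sum_lw_l\ge\tau(2r+2-G)/4$.

- For $G=2$, (5) gives $w_1+w_2\ge\tau$ and $w_l\ge\tau/2$ for $l\ge3$.
- For $G=3$ and $r\ge3$, (4) gives $2w_1+w_2\ge\tau$, while (5) gives $w_2+w_3\ge\tau$ and $w_3\ge\tau/2$. Adding these yields $w_1+w_2+w_3\ge5\tau/4$. Each remaining entry is at least $\tau/2$.
- For $G=4$ and $r=2$, (4) with $c=(2,2)$ gives $w_1+w_2\ge\tau/2$.
- For $G=4$ and $r\ge3$, (4) gives $w_1+w_2+w_3\ge\tau$. Each remaining entry is at least $\tau/2$ by (5).

In each case, $\overline\gamma$ is at most the tabulated value, which is at most $\underline\gamma$ by definition. Theorems 1 and 2 imply $\underline\gamma\le\overline\gamma$, so all three numbers are equal. ∎
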